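# BELLMAN EQUATIONS FOR MULTIDIMENSIONAL LINEAR CONVEX CONTROL PROBLEMS BELOW THE BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long run exponential (risk sensitive) and average cost problems are considered for a discrete time linear system of any dimension, with i.i.d. additive noise of arbitrary law and a finite, convex, coercive running cost. Suppose that the system is stabilizable and that some strategy has finite cost when the noise is multiplied by some factor greater than one. Then the Bellman equation has a convex solution whose constant is the optimal value over all adapted strategies and whose selectors are optimal. Stabilizability and finiteness of the cost for the original noise are necessary. If the cost has the doubling property, or the control matrix has full row rank, one may enlarge the risk factor instead of the noise. If, in addition, the cost is strictly convex in the state or the noise has full support, the solution is the limit of the normalized finite horizon value functions, and it is unique up to a constant among convex solutions that grow no faster.

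2020 *Mathematics Subject Classification*: Primary 93E20; Secondary 90C39, 90C40.

*Key words and phrases*: linear convex control, risk sensitive control, Bellman equation, stabilizability, relative value iteration.

**1. Introduction.** We consider the controlled system

$$x_{n+1}=Ax_n+Bu_n+W_{n+1},\qquad x_0=x, \tag{1}$$

where $x_n\in\mathbb R^d$, $u_n\in\mathbb R^m$, and the $W_n$ are independent copies of a random vector $W$. The law of $W$ may be asymmetric, discrete or degenerate. A strategy $V=(u_n)$ is any sequence such that $u_n$ is $\sigma\{W_1,\dots,W_n\}$-measurable. Throughout, the running cost $c:\mathbb R^d\times\mathbb R^m\to[0,\infty)$ is convex and coercive, that is, $c(z)\to\infty$ as $|z|\to\infty$. Put $z_t=(x_t,u_t)$, $S_n=\sum_{t<n}c(z_t)$ and

$$\rho_\gamma(Z)=\gamma^{-1}\ln E[e^{\gamma Z}]\quad(\gamma>0),\qquad \rho_0(Z)=E[Z].$$

For a risk factor $\gamma\ge0$ the functional to be minimized is

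$$J^\gamma_x(V)=\limsup_{n\to\infty}\frac1n\rho_\gamma(S_n), \tag{2}$$

and the corresponding Bellman equation is

$$v(x)+\lambda=\inf_u\big[c(x,u)+\rho_\gamma\big(v(Ax+Bu+W)\big)\big]. \tag{3}$$

A *solution* of (3) is a pair $(v,\lambda)$ with $\lambda\in\mathbb R$ and $v:\mathbb R^d\to\mathbb R$ continuous and bounded below.

The closest earlier result is Theorem 8.1 of Duncan, Pasik-Duncan and Stettner [8]. It solves (3) for $d=m=1$, $B\ne0$, symmetric noise and $c=f(x)+g(u)$ with $f,g$ even and strictly convex. It requires exponential moments of the costs of two particular controls, $u=0$ and $u=-Ax/B$. The lower bound for the cost is obtained there for controls modified at the last step of each horizon. The method uses the fact that scalar minimizers lie in a known interval, which has no general multidimensional counterpart [8, Remark 5.3]. The finite horizon approximation in [8] produces only a sequence of functions linked by the Bellman operator, and Remark 9.2 there doubts that these functions coincide.

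Other work takes three directions. For quadratic costs and Gaussian noise, (3) reduces to a Riccati equation, which can break down at a finite risk factor [12], [18]. A recent extension [1] treats models on cones whose Bellman operator maps linear functions to affine ones. For general Markov models, the exponential equation has been solved for irreducible countable chains [5], [6], under minorization [7], and under drift and local Doeblin conditions [17]. Without such conditions, an optimality inequality is known if the relative discounted values are assumed bounded [13]. In the risk neutral case, infinite horizon linear convex problems go back to [4], compactness of relative values is obtained from convexity in [11] and from equicontinuity in [10], and relative value iteration is studied in [2]. The system (1) need not be irreducible or satisfy a minorization condition, and boundedness of its relative values has to be proved.

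We say that the problem is *finite at $\gamma$* if $J_x^\gamma(V)<\infty$ for at least one pair $(x,V)$. The pair $(A,B)$ is *stabilizable* if $A+BF$ has spectral radius less than one for some matrix $F$. We use either of the following assumptions.

**(A1)** For some $r>1$, the problem with noise $(rW_n)$ is finite at $\gamma$.

**(A2)** For some $r>1$, the problem is finite at $r\gamma$, and condition (G) below holds.

**(G)** At least one of the following is true: $c(2z)\le D(c(z)+1)$ for some $D$ and all $z$ (doubling); $B$ has rank $d$; the convex hull of the support of $W$ is $\mathbb R^d$.

Theorem 4.3 shows that stabilizability together with (A1) or (A2) gives a convex solution of (3) and a stationary strategy that is optimal among all strategies. It also shows that stabilizability and finiteness at $\gamma$ are necessary. This determines the noise intensities for which (3) is solvable, and under (G) the risk factors, except for one critical value. Theorem 5.4 gives uniqueness in a growth class and convergence of the finite horizon approximation under the further condition

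**(U)** Either the support of $W$ is $\mathbb R^d$, or $c$ is *strictly convex in the state*: $c(\frac{z+z'}2)<\frac12(c(z)+c(z'))$ whenever $z=(x,u)$, $z'=(x',u')$ and $x\neq x'$.

In the proofs, convex combinations of trajectories driven by the same noise take the place of mixing assumptions. Section 6 treats the average cost problem and the scalar model of [8]. Section 7 shows that the margin $r>1$ in (A2), conditions (G) and (U), and the growth restriction cannot simply be omitted.

**2. Finite horizon problem.** Fix $\gamma\ge0$ and write $\rho=\rho_\gamma$. On random variables bounded below, $\rho$ is monotone, commutes with adding constants, and satisfies $\rho(Z)\ge E[Z]$. It is convex by Hölder's inequality (compare [8, Lemma 6.1]), and it obeys Fatou's lemma and dominated convergence. If $Z\le Z'$ and $\rho(Z)=\rho(Z')<\infty$, then $Z=Z'$ a.s.

For $z=(x,u)$ let $X(z)=Ax+Bu+W$. The map $z\mapsto X(z)$ is affine, so a convex combination of state-control processes of (1) is again such a process. Let $\mathcal L$ be the set of lower semicontinuous functions $h:\mathbb R^d\to[0,\infty]$. For $s\ge1$ put

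$$T_sh(x)=\inf_u\big[s\,c(x,u)+\rho(h(X(x,u)))\big],\qquad T=T_1 .$$

The function $\underline c(x)=\min_uc(x,u)$ is finite, convex and coercive, and

$$\underline c\le Th\le T_sh-(s-1)\underline c. \tag{4}$$

The space $C(\mathbb R^d)$ carries the topology of locally uniform convergence. A locally uniformly bounded family of convex functions is equi-Lipschitz on compact sets and relatively compact. Pointwise convergence of finite convex functions to a finite limit is locally uniform [15, Section 10].

LEMMA 2.1. *Let $h\in\mathcal L$.*

(a) *The function $T_sh$ belongs to $\mathcal L$, has compact sublevel sets, and is convex if $h$ is. The infimum is attained by a Borel selector.*

(b) *Every strategy satisfies $\rho(S_n+h(x_n))\ge T^nh(x)$. Equality holds if a selector for $T(T^{n-t-1}h)$ is used at each time $t<n$. If $T_sh\le h+K$, the stationary strategy given by a selector for $T_sh$ satisfies $\rho(sS_n)\le h(x)+nK$.*

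(c) *If $h_n\in\mathcal L$ increase to $h$, or are continuous and converge to $h$ in $C(\mathbb R^d)$, then $\liminf_n Th_n\ge Th$.*

*Proof.* By Fatou's lemma the minimized expression is lower semicontinuous in $(x,u)$. It dominates $c$, and it is jointly convex when $h$ is convex. This gives (a); for the selector see [16, Theorem 14.37]. Part (b) follows by successive conditioning.

For (c), take a subsequence along which $Th_n(x)$ tends to its lower limit, which we may assume finite. The minimizers $u_n$ are bounded, so $u_n\to u$ along a further subsequence. In both cases $\liminf h_n(X(x,u_n))\ge h(X(x,u))$, and Fatou's lemma applies. ∎

Define

$$\lambda^*=\liminf_{n\to\infty}\frac1n\min_xT^n0(x)\in[0,\infty].$$

By Lemma 2.1(b),

$$\liminf_{n\to\infty}\frac1n\rho(S_n)\ge\lambda^*\quad\text{for every initial state and every strategy.} \tag{5}$$

In particular $\lambda^*<\infty$ if the problem is finite at $\gamma$.

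LEMMA 2.2. *Let $\lambda^*<\kappa<\infty$, $R_0=0$ and $R_{n+1}=(TR_n-\kappa)^+$. Then $R_n$ increases to a convex function $R^\kappa\in\mathcal L$ which vanishes at some point and satisfies*

$$R^\kappa=(TR^\kappa-\kappa)^+ . \tag{6}$$

*In particular $TR^\kappa\le R^\kappa+\kappa$. If $h_j\in\mathcal L$ and $Th_j\le h_{j+1}+\kappa$ for all $j\ge0$, then $h_j\ge R_j$ for all $j$.*

*Proof.* Monotonicity, convexity, the bound $R_n\le T^n0$ and the last assertion follow by induction. Lemma 2.1(c) gives $TR_n\uparrow TR^\kappa$, and hence (6).

Suppose that some $R_n$ has no zero. Then no later $R_k$ has one, so $TR_k=R_{k+1}+\kappa$ for $k\ge n$. Therefore $T^{n+j}0\ge T^jR_n\ge j\kappa$ for all $j$, contradicting $\kappa>\lambda^*$. Thus the sets $\{R_n=0\}$, $n\ge1$, are nonempty, compact and decreasing, and they have a common point. ∎

**3. Lyapunov functions.** A *Lyapunov function* with parameters $s>1$, $K\ge0$ is a finite convex function $\phi:\mathbb R^d\to[0,\infty)$ such that

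$$T_s\phi\le\phi+K. \tag{7}$$

Since $\rho(tZ)\le t\rho(Z)$ for $0<t\le1$, the function $\phi/\sqrt s$ is then a Lyapunov function with parameters $(\sqrt s,K/\sqrt s)$.

PROPOSITION 3.1. *If $(A,B)$ is stabilizable and* (A1) *or* (A2) *holds, then a Lyapunov function exists.*

*Proof.* Assume (A1). Dividing states and controls by $r$ shows that the problem with noise $(W_n)$ and running cost $c(rz)$ is finite at $\gamma$. Apply Lemma 2.2 to this cost. We obtain $\kappa\geq 0$ and a convex $h\in\mathcal L$, $h\not\equiv\infty$, such that for every $y$ there is $z=(y,u)$ with

$$c(rz)+\rho(h(X(z)))\le h(y)+\kappa. \tag{8}$$

Choose $F$ so that $H=A+BF$ has spectral radius less than one, and put

$$\omega(\xi)=(r-1)\,c\Big(\frac r{r-1}(\xi,F\xi)\Big),\qquad \psi(\xi)=\sum_{t\ge0}\big(\omega(H^t\xi)-\omega(0)\big)^+ .$$

The series converges because $\omega$ is locally Lipschitz. The function $\psi$ is convex, and $\omega(\xi)+\psi(H\xi)\le\psi(\xi)+\omega(0)$. Define

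$$\phi(x)=\inf\{h(y)+\psi(\xi):y+\xi=x\}.$$

This function is finite, nonnegative and convex.

Given $x=y+\xi$, take $z$ as in (8) and let $z'=z+(\xi,F\xi)$. Then $X(z')=X(z)+H\xi$, and convexity gives $rc(z')\le c(rz)+\omega(\xi)$. Hence

$$T_r\phi(x)\le c(rz)+\omega(\xi)+\rho(h(X(z)))+\psi(H\xi)\le h(y)+\psi(\xi)+\kappa+\omega(0).$$

Taking the infimum over the decompositions of $x$ gives (7).

Now assume (A2). Since $\rho_\gamma(rS_n)=r\rho_{r\gamma}(S_n)$, the problem with cost $rc$ is finite at $\gamma$. If $c$ is doubling, then for small $\theta>0$

$$c((1+\theta)z)\le(1-\theta)c(z)+\theta c(2z)\le rc(z)+\theta D,$$

so (A1) holds with the factor $1+\theta$.

In the other two cases, Lemma 2.2 applied to $rc$ gives a convex $h\in\mathcal L$ with $T_rh\le h+\kappa$, and a point $z^0$ with $\rho(h(X(z^0)))<\infty$. If $B$ has rank $d$, then for every $x$ there is $u$ with $X(x,u)=X(z^0)$. Thus $T_rh$ is finite, and it is a Lyapunov function. If the support of $W$ has convex hull $\mathbb R^d$, then the convex set $\{h<\infty\}$ is dense, because it contains $X(z^0)$ a.s. It therefore equals $\mathbb R^d$, and $h$ is a Lyapunov function. ∎

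For the lemmas of Sections 3–5 we assume that a Lyapunov function exists. We fix one, denote it by $\ell$, and write its parameters as $(\sigma^2,K)$ with $\sigma>1$. Since $T^n0\le\ell+nK$, we have $\lambda^*\le K$. For $0<\alpha<1/\sigma$ and two vectors of the same dimension put

$$[y,y']_\alpha=(1-\sigma\alpha)y+\sigma\alpha y'.$$

We combine trajectories with the weights $1-\sigma\alpha$ and $\sigma\alpha$, but their costs with the weights $1-\alpha$ and $\alpha$. The difference between these weights transfers part of the margin in (7) to any solution of the Bellman inequality.

LEMMA 3.2. *Let $h\in\mathcal L$ be convex, $h\not\equiv\infty$, and $Th\le h+b$ with $b\ge0$. Then*

$$h^{[\alpha]}(x)=\inf\{(1-\alpha)h(y)+\alpha\ell(y'):[y,y']_\alpha=x\}$$

*is a Lyapunov function with second parameter $(1-\alpha)b+\alpha K$.*

*Proof.* The function is nonnegative and convex, and it is finite because $\ell$ is. Let

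$$s=\min\{\sigma,(1-\alpha)/(1-\sigma\alpha)\}>1.$$

Given $x=[y,y']_\alpha$, let $z=(y,u)$ attain $Th(y)$ and let $z'=(y',u')$ attain $T_{\sigma^2}\ell(y')$. Then

$$s\,c([z,z']_\alpha)\le(1-\alpha)c(z)+\alpha\sigma^2c(z'),$$

$$h^{[\alpha]}(X([z,z']_\alpha))\le(1-\alpha)h(X(z))+\alpha\ell(X(z')). \tag{9}$$

Convexity of $\rho$ yields $T_sh^{[\alpha]}(x)\le(1-\alpha)(h(y)+b)+\alpha(\ell(y')+K)$. Take the infimum over $y,y'$. ∎

Put $\hat Tw=Tw-\min Tw$. The next lemma supplies the bound on relative values.

LEMMA 3.3. *For every Lyapunov function $\phi$ there is $C_\phi\ge0$ with the following property. If $w$ is convex and $0\le w\le\phi+b$ for a constant $b$, then*

$$0\le\hat Tw\le\phi+\max\{b-1,C_\phi\}.$$

*Proof.* Let $(s,K')$ be parameters of $\phi$. Choose a closed ball $Q$ containing both $\{\underline c\le K'+1\}$ and $\{(s-1)\underline c\le K'+1\}$, and put

$$C_\phi=\max\{\phi(2y-y'):y,y'\in Q\}.$$

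Let $x^*$ minimize $Tw$ and let $\mu=Tw(x^*)$. By (4), $\mu\ge\underline c(x^*)\ge0$ and

$$\hat Tw-\phi\le b+K'-\mu-(s-1)\underline c. \tag{10}$$

Thus $\hat Tw$ is finite and convex, and $b'=\sup(\hat Tw-\phi)$ is finite.

Suppose that $b'>b-1$. Then (10) gives $\mu<K'+1$, so $x^*\in Q$. It also gives $\hat Tw-\phi\le b-1$ outside $Q$, so $b'$ is attained at some $y\in Q$. By convexity and $\hat Tw(x^*)=0$,

$$b'\le\hat Tw(y)\le\tfrac12\hat Tw(2y-x^*)\le\tfrac12\big(b'+\phi(2y-x^*)\big).$$

Hence $b'\le C_\phi$. ∎

**4. Long run exponential functional.** Fix a constant $C_\phi$ for each Lyapunov function $\phi$. From now on $\kappa=\ell(0)+C_\ell+K+1$ and $R=R^\kappa$. Note that

$$0\le w\le\ell+C_\ell\quad\Longrightarrow\quad 0\le\min Tw\le\kappa. \tag{11}$$

Define

$$\mathcal K=\{w\text{ convex}:\ R\le w\le\phi+C_\phi\text{ for every Lyapunov function }\phi\}.$$

Call a sequence $(w_n)$ of finite nonnegative convex functions *tame* if, for each Lyapunov function $\phi$, we have $w_n\le\phi+C_\phi$ for all sufficiently large $n$.

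LEMMA 4.1. (a) *Let $G\ge0$ be convex with $\sup(G-\phi)<\infty$ for every Lyapunov function $\phi$. Then $(\hat T^nG)$ is tame and relatively compact, and its limit points belong to $\mathcal K$.*

(b) *The set $\mathcal K$ is nonempty, convex and compact, and $\hat T\mathcal K\subset\mathcal K$.*

(c) *For every $\varepsilon>0$ there is a finite function $\phi_\varepsilon$ such that $T^nw\le\phi_\varepsilon+n(\lambda^*+\varepsilon)$ for all $w\in\mathcal K$ and all $n$.*

*Proof.* (a) Let $w_n=\hat T^nG$. Lemma 3.3 gives tameness, and hence relative compactness. By (11), $Tw_n\le w_{n+1}+\kappa$ for all $n$ from some $n_0$ on. Lemma 2.2 gives $w_{n_0+j}\ge R_j$, so every limit point dominates $R$.

(b) The set is nonempty by (a) with $G=0$. It is convex, closed and locally uniformly bounded, hence compact. For $w\in\mathcal K$, Lemma 3.3 gives the upper bounds on $\hat Tw$. By (11) and (6), $\hat Tw\ge(TR-\kappa)^+=R$.

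(c) Apply Lemma 3.2 to $h=R^{\lambda^*+\varepsilon/2}$ with small $\alpha$. This gives a Lyapunov function $\phi$ with $T\phi\le\phi+\lambda^*+\varepsilon$. Take $\phi_\varepsilon=\phi+C_\phi$. ∎

Passing to the limit under $T$ needs care, because $\rho(\ell(X(z)))$ may be infinite at the relevant minimizers.

LEMMA 4.2. *If a tame sequence $(w_n)$ converges to $w\in\mathcal K$, then $Tw_n\to Tw$ and $\hat Tw_n\to\hat Tw$ in $C(\mathbb R^d)$. In particular $T$ and $\hat T$ are continuous on $\mathcal K$.*

*Proof.* Fix $x$. Let $z=(x,u)$ attain $Tw(x)$, let $z'=(x,u')$ attain $T_{\sigma^2}\ell(x)$, and put $z^\alpha=[z,z']_\alpha$. By (9) and $R\le w$,

$$\rho\big(R^{[\alpha]}(X(z^\alpha))\big)\le(1-\alpha)\rho(w(X(z)))+\alpha\rho(\ell(X(z')))<\infty.$$

By Lemma 3.2 and tameness, $w_n\le R^{[\alpha]}+C_{R^{[\alpha]}}$ for large $n$. Dominated convergence and convexity now give

$$\limsup_nTw_n(x)\le c(z^\alpha)+\rho(w(X(z^\alpha)))\le(1-\sigma\alpha)Tw(x)+\sigma\alpha\big[c(z')+\rho(w(X(z')))\big].$$

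The last bracket is finite because $w\le\ell+C_\ell$. Letting $\alpha\to0$ and using Lemma 2.1(c), we obtain $Tw_n(x)\to Tw(x)$.

The convergence is locally uniform by convexity. For large $n$, (4) and (11) place the minimizers of $Tw_n$ and $Tw$ in the compact set $\{\underline c\le\kappa\}$. Hence the minima converge too. ∎

THEOREM 4.3. *Let $\gamma\ge0$.*

(i) *Assume that $(A,B)$ is stabilizable and that* (A1) *or* (A2) *holds. Then* (3) *has a solution $(v,\lambda^*)$ with $v$ convex and coercive and $\min v=0$. For every $x$, and for the stationary strategy $\hat V$ given by any Borel selector in* (3),

$$\lambda^*=\inf_VJ_x^\gamma(V)=J_x^\gamma(\hat V). \tag{12}$$

*This remains true if the upper limit in* (2) *is replaced by the lower limit.*

(ii) *Conversely, if* (3) *has a solution, then $(A,B)$ is stabilizable and the problem is finite at $\gamma$.*

*Proof.* (i) Proposition 3.1 makes Lemmas 4.1 and 4.2 available. By the Schauder–Tychonoff theorem, $\hat T$ has a fixed point $v\in\mathcal K$. Any such fixed point satisfies $\min v=0$ and $Tv=v+\lambda$ for some $\lambda$, and it is coercive by (4). From $T^n0\le T^nv=v+n\lambda$ we get $\lambda^*\le\lambda$. Lemma 4.1(c) gives $\lambda\le\lambda^*$. Under $\hat V$, Lemma 2.1(b) yields $\rho(S_n)\le v(x)+n\lambda^*$. Together with (5), this proves (12) for both limits.

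(ii) Let $(v,\lambda)$ be a solution, normalized so that $v\ge0$. The strategy given by its selector satisfies $E[S_n]\le\rho(S_n)\le v(x)+n\lambda$, so the problem is finite at $\gamma$. A convex coercive function grows at least linearly. Hence, under this strategy,

$$\limsup_n\frac1n\sum_{t<n}E|x_t|\le C$$

with $C$ independent of $x$.

If $(A,B)$ is not stabilizable, the Hautus criterion gives $\eta\in\mathbb C^d$ and $\mu\in\mathbb C$ with $|\eta|=1$, $|\mu|\ge1$, $\eta^*A=\mu\eta^*$ and $\eta^*B=0$. The trajectories $x_t$ and $x'_t$ started at $x$ and $0$ satisfy $\eta^*(x_t-x'_t)=\mu^t\eta^*x$. Therefore $|\eta^*x|\le2C$ for all $x\in\mathbb R^d$, which is impossible. ∎

COROLLARY 4.4. *Let $(A,B)$ be stabilizable, and put $\sup\emptyset=0$.*

(a) *Fix $\gamma\ge0$. Let $\tau^*$ be the supremum of those $\tau>0$ for which the problem with noise $(\tau W_n)$ is finite at $\gamma$. The Bellman equation for the noise $(\tau W_n)$ is solvable if $0<\tau<\tau^*$ and unsolvable if $\tau>\tau^*$.*

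(b) *Assume* (G). *Let $\gamma^*$ be the supremum of those $\gamma\geq 0$ at which the problem is finite. Then* (3) *is solvable if $0\le\gamma<\gamma^*$ and unsolvable if $\gamma>\gamma^*$.*

*Proof.* Below the thresholds, (A1) and (A2), respectively, hold; for $\gamma=0$ in (b) use $\rho_0\le\rho_{\gamma'}$ for $\gamma'>0$. Above the thresholds apply Theorem 4.3(ii). ∎

**5. Uniqueness and finite horizon approximation.** Let

$$\mathcal K^+=\{w+b:w\in\mathcal K,\ 0\le b\le\kappa\}.$$

This set is compact and contains $T\mathcal K$. By (4), (6) and the fact that $\ell/\sigma$ is a Lyapunov function, there is $C'$ such that

$$p\ge R\ge(\underline c-\kappa)^+,\qquad \sigma p\le\ell+C'\qquad(p\in\mathcal K^+). \tag{13}$$

Put $N=(K+1)/(\sigma-1)$, and fix a closed ball $\mathcal C$ containing $\{\underline c\le N\}$.

A *backward pair* consists of two sequences $(p_t)_{t\ge0}$, $(q_t)_{t\ge0}$ of finite continuous functions, all bounded below by $R$, such that

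$$Tp_{t+1}=p_t+a_t,\qquad Tq_{t+1}=q_t+a_t \tag{14}$$

for some constants $a_t\in[0,\kappa]$. We write $\Delta_t=p_t-q_t$. The first lemma is a maximum principle for such pairs.

LEMMA 5.1. *Consider a backward pair with $p_t\in\mathcal K^+$ for all $t$, and let $M=\sup_t\max_{\mathcal C}\Delta_t$.*

(a) *$M$ is finite, and $\Delta_t\le M$ on $\mathbb R^d$ for all $t$.*

(b) *If $\Delta_t(x)=M$ and $z=(x,u)$ attains $Tq_{t+1}(x)$, then $\Delta_{t+1}(X(z))=M$ a.s.*

*Proof.* (a) Finiteness follows from (13) and $q_t\ge0$. Fix $\alpha\in(0,1/\sigma)$ and put

$$\Phi_t(y,y')=p_t([y,y']_\alpha)-(1-\alpha)q_t(y)-\alpha\ell(y'),\qquad \Theta=\sup_{t,y,y'}\Phi_t(y,y').$$

We have $\Theta<\infty$, because $p_t\le R^{[\alpha]}+C_{R^{[\alpha]}}+\kappa$ and $q_t\ge R$.

Let $z=(y,u)$ attain $Tq_{t+1}(y)$, and let $z'=(y',u')$ attain $T_{\sigma^2}\ell(y')$. Then

$$c([z,z']_\alpha)\le(1-\alpha)c(z)+\alpha\sigma^2c(z')-\alpha(\sigma-1)\underline c(y),$$

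$$p_{t+1}(X([z,z']_\alpha))\le \Theta+(1-\alpha)q_{t+1}(X(z))+\alpha\ell(X(z')).$$

By (14) and convexity of $\rho$,

$$p_t([y,y']_\alpha)+a_t\le \Theta+(1-\alpha)(q_t(y)+a_t)+\alpha(\ell(y')+K)-\alpha(\sigma-1)\underline c(y).$$

Since $a_t\ge0$, it follows that $\Phi_t(y,y')\le \Theta-\alpha$ for $y\notin\mathcal C$. The supremum defining $\Theta$ may therefore be restricted to $y\in\mathcal C$.

By convexity and (13),

$$p_t([y,y']_\alpha)\le(1-\alpha)p_t(y)+\alpha(\ell(y')+C').$$

Hence $\Theta\le(1-\alpha)M+\alpha C'$. Now let $\alpha\to0$ in the inequality $\Phi_t(x,x)\le(1-\alpha)M+\alpha C'$.

(b) By (14) and (a),

$$M=Tp_{t+1}(x)-Tq_{t+1}(x)\le\rho(p_{t+1}(X(z)))-\rho(q_{t+1}(X(z)))\le M.$$

Thus the ordered random variables $p_{t+1}(X(z))\le q_{t+1}(X(z))+M$ have the same finite value of $\rho$. They are therefore equal a.s. ∎

The next lemma adapts the value loss argument of turnpike theory (see [14]) to the exponential functional. Strict convexity gives a uniform gain only on bounded sets, and a third trajectory supplies the gain elsewhere.

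LEMMA 5.2. *Let $c$ be strictly convex in the state. Let $(z_t)$ and $(z'_t)$ be state-control processes of* (1), *both with long run cost $\lambda^*$. Then there is no $\eta>0$ such that, for every $t$, $|x_t-x'_t|\ge\eta$ a.s. on the event $\{c(z_t)+c(z'_t)\le2N\}$.*

*Proof.* Suppose that such an $\eta$ exists. Put $\bar z_t=\frac12(z_t+z'_t)$ and $e_t=\frac12(c(z_t)+c(z'_t))$. By compactness and strict convexity, there is $\delta>0$ such that $c(\bar z_t)\le e_t-\delta$ a.s. on $\{e_t\le N\}$, for all $t$. Choose $\alpha\in(0,1/\sigma)$ with $(1-\sigma\alpha)\delta\ge\alpha(K+1)$. Then

$$(1-\sigma\alpha)c(\bar z_t)\le(1-\alpha)e_t-\alpha(K+1)\quad\text{a.s.} \tag{15}$$

On $\{e_t\le N\}$ this follows from the choice of $\alpha$. On $\{e_t>N\}$ it follows from $c(\bar z_t)\le e_t$ and $(\sigma-1)e_t>K+1$.

Let $(z''_t)$ start at $0$ and use a selector for $T_{\sigma^2}\ell$. Its accumulated cost satisfies $\rho(\sigma^2S''_n)\le\ell(0)+nK$. By (15), the accumulated cost of the process $[\bar z_t,z''_t]_\alpha$ is at most

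$$\tfrac{1-\alpha}2S_n+\tfrac{1-\alpha}2S'_n+\alpha\sigma^2S''_n-n\alpha(K+1).$$

By convexity of $\rho$, its long run cost is at most $(1-\alpha)\lambda^*-\alpha<\lambda^*$. This contradicts (5). ∎

LEMMA 5.3. *Consider a backward pair with $p_t,q_t\in\mathcal K^+$ for all $t$. Let $M_+$ and $M_-$ be the supremum and the infimum of $\Delta_t(x)$ over all $t$ and $x$.*

(a) *If $\Delta_0$ takes the value $M_+$, then there is a bounded sequence $(y_t)$ with $\Delta_t(y_t)=M_+$ for all $t$.*

(b) *If* (U) *holds and $\Delta_0$ takes both values $M_+$ and $M_-$, then $M_+=M_-$.*

*Proof.* Lemma 5.1 applies to the pair in either order.

(a) Given $y_t$, let $z$ attain $Tq_{t+1}(y_t)$. The event $\{q_{t+1}(X(z))\le\rho(q_{t+1}(X(z)))\}$ has positive probability. By Lemma 5.1(b) and (14), some value $y_{t+1}$ of $X(z)$ therefore satisfies

$$\Delta_{t+1}(y_{t+1})=M_+,\qquad q_{t+1}(y_{t+1})\le q_t(y_t)+\kappa-\underline c(y_t).$$

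If $\underline c(y_t)>\kappa$, the right side is less than $q_t(y_t)$. Otherwise it is at most

$$\kappa+\sup\{q(y):q\in\mathcal K^+,\ \underline c(y)\le\kappa\}<\infty.$$

So the numbers $q_t(y_t)$ are bounded, and $(y_t)$ is bounded by (13).

(b) If the support of $W$ is $\mathbb R^d$, then Lemma 5.1(b) and continuity give $\Delta_1\equiv M_+$ and $\Delta_1\equiv M_-$.

Suppose now that $c$ is strictly convex in the state. Start at a point $x$ with $\Delta_0(x)=M_+$, and use a selector for $Tq_{t+1}$ at time $t$. By Lemma 5.1(b), $\Delta_t(x_t)=M_+$ a.s. for all $t$. By (14) and Lemmas 2.1(b) and 4.1(c),

$$\rho(S_n)\le T^nq_n(x)\le\phi_\varepsilon(x)+\kappa+n(\lambda^*+\varepsilon)$$

for every $\varepsilon>0$. So this process has long run cost $\lambda^*$. Exchanging $p$ and $q$ gives a second process with cost $\lambda^*$ and $\Delta_t(x'_t)=M_-$ a.s.

The functions $\Delta_t$ have a common Lipschitz constant $L>0$ on $\{\underline c\le2N\}$. If $M_+>M_-$, then $\eta=(M_+-M_-)/L$ contradicts Lemma 5.2. ∎

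THEOREM 5.4. *Assume that $(A,B)$ is stabilizable and that* (A1) *or* (A2) *holds. Let $v$ be the function constructed in Theorem* 4.3.

(i) *Every solution $(q,\lambda)$ of* (3) *has $\lambda\ge\lambda^*$. If $\lambda=\lambda^*$, then $v-q$ is bounded above, and it is constant when the support of $W$ is $\mathbb R^d$.*

(ii) *Assume also* (U). *Let $G:\mathbb R^d\to\mathbb R$ be convex and bounded below, with*

$$\limsup_{|x|\to\infty}G(x)/v(x)\le1, \tag{16}$$

*for example $G=0$. Then, locally uniformly,*

$$T^nG-T^nG(0)\to v-v(0),\qquad T^{n+1}G-T^nG\to\lambda^*. \tag{17}$$

*In particular, every convex solution of* (3) *satisfying* (16) *differs from $v$ by a constant.*

(iii) *If $c$ is strictly convex and $G$ is as in* (ii), *then the optimal first control of the $n$-step problem with terminal cost $G$ converges, at each state, to the unique minimizer in* (3) *for $v$.*

*Proof.* (i) Normalize $q$ so that $q\ge0$. Then $T^n0\le q+n\lambda$, so $\lambda\ge\lambda^*$. If $\lambda=\lambda^*$, then $Tq\le q+\kappa$, and Lemma 2.2 gives $q\ge R$. Thus $p_t=v$, $q_t=q$ is a backward pair. By Lemma 5.1(a), $v-q$ attains its global maximum on $\mathcal C$. If $W$ has full support, Lemma 5.1(b) and continuity show that $v-q$ is constant.

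(ii) The proof has three steps.

*Step 1. The only fixed point of $\hat T$ in $\mathcal K$ is $v$.* Let $v'$ be another. The proof of Theorem 4.3 shows that $Tv'=v'+\lambda^*$, so $p_t=v$, $q_t=v'$ is a backward pair. By Lemma 5.1(a), $v-v'$ attains its supremum and its infimum. It is constant by Lemma 5.3(b). Both functions have minimum $0$, so $v'=v$.

*Step 2. If $\mathbf w=(w_t)_{t\ge0}$ lies in $\mathcal K$ and $w_t=\hat Tw_{t+1}$ for all $t$, then $w_0=v$.* We pass to extremal limits of shifts, as in the classical proof of the renewal theorem [9]. Let $\mathcal O$ be the set of all such sequences. It is nonempty and invariant under the shift $(w_t)\mapsto(w_{t+1})$. By Lemma 4.2 it is compact in the product topology.

For $\mathbf w\in\mathcal O$, the sequences $(Tw_t)$ and $(w_t)$, in either order, form a backward pair in $\mathcal K^+$ with $a_t=\min Tw_{t+1}$. Fix a sign $\epsilon\in\{1,-1\}$ and choose the order for which the difference is

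$$\Delta^{\mathbf w}_t=\epsilon\,(Tw_t-w_t).$$

The map $(\mathbf w,x)\mapsto\Delta_0^{\mathbf w}(x)$ is continuous. Let $M$ be its maximum on $\mathcal O\times\mathcal C$, attained for a sequence $\mathbf w^*$. Shift invariance and Lemma 5.1(a) give

$$\Delta_t^{\mathbf w}(x)\le M\qquad(\mathbf w\in\mathcal O,\ t\ge0,\ x\in\mathbb R^d). \tag{18}$$

Let $\mathcal O'$ be the closure of the set of shifts of $\mathbf w^*$. It is compact and shift invariant. Lemma 5.3(a) gives a bounded sequence $(y_t)$ with $\Delta_t^{\mathbf w^*}(y_t)=M$. Passing to convergent subsequences, we see that $\Delta_0^{\mathbf w}$ takes the value $M$ for every $\mathbf w\in\mathcal O'$.

Let the minimum of $\Delta_0^{\mathbf w}(x)$ over $\mathcal O'\times\mathcal C$ be attained for a sequence $\mathbf w'$. By shift invariance and Lemma 5.1(a), applied to the reversed pair, this minimum equals $\inf_{t,x}\Delta_t^{\mathbf w'}(x)$. So $\Delta_0^{\mathbf w'}$ takes both extreme values, and Lemma 5.3(b) gives $\Delta_0^{\mathbf w'}\equiv M$.

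Thus $Tw'_0=w'_0+\epsilon M$. Since $\min w_0'=0$, the function $w'_0$ is a fixed point of $\hat T$, and hence $\epsilon M=\lambda^*$. Now (18) gives $\epsilon(Tw_0-w_0)\le\epsilon\lambda^*$ for all $\mathbf w\in\mathcal O$. This holds for both signs, so $Tw_0=w_0+\lambda^*$. As $\min w_0=0$, Step 1 gives $w_0=v$.

*Step 3. Convergence.* We may assume that $G\ge0$. Let $\phi$ be a Lyapunov function with first parameter $s$. Then $\phi/\sqrt s$ is also a Lyapunov function, so $\sqrt s\,v-\phi$ is bounded above. By (16), so is $G-\phi$. Hence Lemma 4.1(a) applies.

Let $\Omega\subset\mathcal K$ be the set of limit points of $(\hat T^nG)$. If $\hat T^{n_j}G\to w$, then a subsequence of $\hat T^{n_j-1}G$ converges to some $w'\in\Omega$, and $w=\hat Tw'$ by Lemma 4.2. Repeating this, we see that every $w\in\Omega$ is the first term of a sequence in $\mathcal O$. By Step 2, $\Omega=\{v\}$, so $\hat T^nG\to v$.

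The functions $T^nG$ and $\hat T^nG$ differ by a constant, which gives the first limit in (17). The second follows from Lemma 4.2, since

$$T^{n+1}G-T^nG=T(\hat T^nG)-\hat T^nG\to Tv-v=\lambda^*.$$

For uniqueness, take $G$ to be the given solution.

(iii) The optimal first control at $x$ is the minimizer in $T(\hat T^{n-1}G)(x)$, and these values converge to $Tv(x)$. As in the proof of Lemma 2.1(c), the minimizers are bounded and each of their limit points attains $Tv(x)$. By strict convexity there is only one such point. ∎

**6. Average cost per unit time and the scalar model.** For $\gamma=0$ the margin in (A2) disappears, since $r\gamma=\gamma$. Theorem 4.3 then gives an exact criterion.

COROLLARY 6.1. *Assume* (G). *The equation*

$$v(x)+\lambda=\inf_u\big[c(x,u)+E[v(Ax+Bu+W)]\big]$$

*has a solution if and only if $(A,B)$ is stabilizable and some strategy has finite average cost from some initial state. In that case Theorems* 4.3(i) *and* 5.4 *apply.*

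For the scalar model, a single moment condition suffices.

COROLLARY 6.2. *Let $d=m=1$, $B\ne0$ and $c(x,u)=f(x)+g(u)$, where $f,g\ge0$ are finite, convex and coercive. Suppose that for some $\gamma_0>0$*

$$E\big[\exp\{\gamma_0(f(W)+g(-AW/B))\}\big]<\infty. \tag{19}$$

*Then the conclusions of Theorem* 4.3(i) *hold for $0\le\gamma<\gamma_0$. If $f$ is strictly convex, those of Theorem* 5.4(ii) *hold as well. If moreover $f,g$ are even and $W$ is symmetric, then $v$ is even.*

*Proof.* The control $u_t=-Ax_t/B$ gives $x_t=W_t$ for $t\ge1$, so the problem is finite at $\gamma_0$. Since $B\neq0$, stabilizability and (A2) hold. Strict convexity of $f$ gives (U). In the symmetric case every $T^n0$ is even, and so is $v$ by (17). ∎

REMARK 6.3. Condition (52) of [8] is (19) for all $\gamma_0<1$, and the pair $(\gamma v,\gamma\lambda^*)$ solves equation (53) of [8]. The existence statement of [8, Theorem 8.1] therefore holds without symmetry, evenness, strict convexity or the assumption on the uncontrolled process, and it comes with the full optimality (12). Under the assumptions of that theorem, the normalized finite horizon values converge for every $\gamma\in(0,1)$. In this range the limit functions discussed in [8, Remark 9.2] do coincide. No convergence is asserted here at the critical value $\gamma^*$ itself.

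**7. Examples.** The first example shows that the range of risk factors is enlarged even in the scalar Gaussian case, and that uniqueness needs a restriction such as (16).

EXAMPLE 7.1. Let $x_{n+1}=\frac12(x_n+u_n)+W_{n+1}$ with $W\sim N(0,\frac12)$, and let $c=\frac29x^2+u^2$. For $\gamma>0$ and $0<p<1/\gamma$,

$$\rho_\gamma(p(y+W)^2)=\frac{py^2}{1-\gamma p}-\frac1{2\gamma}\ln(1-\gamma p).$$

So $px^2$ solves (3), with a suitable constant, exactly when

$$p=\tfrac29+(1+4/p-4\gamma)^{-1}.$$

For $\gamma=11/8$ this equation has the root $p=4/9$. Hence Theorems 4.3 and 5.4 apply to all $\gamma<11/8$, whereas (19) holds only for $\gamma_0<9/11$. For $\gamma=1$, both $\frac13x^2$ and $\frac89x^2$ are solutions, with the constants $\frac12\ln\frac32$ and $\ln3$.

EXAMPLE 7.2. Let $d=2$, $m=1$, $A=\operatorname{diag}(\frac12,0)$, $B=0$ and $W=(0,\xi)$. The pair $(A,B)$ is stabilizable. For $x=(y,y')$ put

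$$c(x,u)=y^2+k(y+y')+u^2.$$

If $\rho_\gamma(k(\xi))<\infty$, the problem is finite at $\gamma$, as one sees by starting at $0$. If $\rho_\gamma(k(\xi+y/2))=\infty$ for $y\ne0$, then $T^20$ takes the value $\infty$. In that case (3) has no solution, since a solution would give $T^20\le v-\inf v+2\lambda$. Both properties hold in each of the following cases.

(a) Let $k(t)=t^2$, let $\xi$ have density proportional to $e^{-t^2}/(1+t^2)$, and let $\gamma=1$. The cost is doubling, so $r=1$ cannot be allowed in (A2), nor in (A1).

(b) Let $k(t)=e^{t^2}$, let $\xi$ have density proportional to $\exp\{-(1+t^2)e^{t^2}\}$, and let $\gamma>0$ be arbitrary. The problem is finite at every risk factor, so (G) cannot be omitted from (A2).

EXAMPLE 7.3. Let $x_{n+1}=-x_n+u_n$, $W=0$ and $c=|x-1|+2|u|$. Theorem 4.3(i) applies. Along every trajectory,

$$c(z_t)+c(z_{t+1})\ge2-u_t+2|u_t|\ge2,$$

with equality if $u\equiv0$ and $|x_0|\le1$. Hence $T^{2n}0(x)=2n$ and $T^{2n+1}0(x)=2n+1-x$ for $|x|\le1$. Thus (17) can fail without (U).

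**References**

[1] M. Al Ahdab, J. Leth, *Risk-sensitive stochastic optimal control on positive cones*, arXiv:2611.06887 (2026).

[2] A. Arapostathis, V. S. Borkar, *Average cost optimal control under weak ergodicity hypotheses: relative value iterations*, arXiv:1902.01048.

[3] S. Balaji, S. P. Meyn, *Multiplicative ergodicity and large deviations for an irreducible Markov chain*, Stochastic Process. Appl. 90 (2000), 123–144. (This is the multiplicative ergodic theory below a critical parameter on which [6] is based.)

[4] D. Bertsekas, *Linear convex stochastic control problems over an infinite horizon*, IEEE Trans. Automat. Control 18 (1973), 314–315.

[5] A. Biswas, S. Pradhan, *Ergodic risk-sensitive control of Markov processes on countable state space revisited*, arXiv:2104.04825.

[6] V. S. Borkar, S. P. Meyn, *Risk-sensitive optimal control for Markov decision processes with monotone cost*, Math. Oper. Res. 27 (2002), 192–209.

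[7] G. B. Di Masi, Ł. Stettner, *Infinite horizon risk sensitive control of discrete time Markov processes under minorization property*, SIAM J. Control Optim. 46 (2007), 231–252.

[8] T. Duncan, B. Pasik-Duncan, Ł. Stettner, *Bellman equations for scalar linear convex stochastic control problems*, Banach Center Publ. 122 (2020), 77–92.

[9] P. Erdős, W. Feller, H. Pollard, *A property of power series with positive coefficients*, Bull. Amer. Math. Soc. 55 (1949), 201–204.

[10] E. A. Feinberg, Y. Liang, *On the optimality equation for average cost Markov decision processes and its validity for inventory control*, arXiv:1609.08252.

[11] E. Fernández-Gaucherand, A. Arapostathis, S. I. Marcus, *Convex stochastic control problems*, in: Proc. 31st IEEE Conference on Decision and Control, 1992.

[12] D. H. Jacobson, *Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games*, IEEE Trans. Automat. Control 18 (1973), 124–131.

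[13] A. Jaśkiewicz, *Average optimality for risk-sensitive control with general state space*, Ann. Appl. Probab. 17 (2007), 654–675.

[14] L. W. McKenzie, *Turnpike theory*, Econometrica 44 (1976), 841–865.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.

[16] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] Y. Shen, K. Obermayer, W. Stannat, *On average risk-sensitive Markov control processes*, arXiv:1403.3321.

[18] P. Whittle, *Risk-sensitive linear/quadratic/Gaussian control*, Adv. in Appl. Probab. 13 (1981), 764–777.
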